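\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\Sp}{\mathbb S}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\Lie}{Lie}
\DeclareMathOperator{\Int}{int}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\title{Reaching end point constraints through the boundary:\\
single-input sweeping systems in analytic convex sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study exact reachability for the sweeping system $\dot x\in ue-N_{\rho(t)K}(x)$. The control $u$ is scalar, bounded and of either sign, the convex body $K$ has analytic boundary of positive curvature, and $\rho$ is analytic and periodic. We ask when some open set of end points can be reached from every initial state. For nonconstant $\rho$ this happens if and only if no proper subspace containing $e$ meets $\partial K$ orthogonally. For constant $\rho$ and in dimensions two and three, it happens for almost every direction $e$, unless $K$ has constant width or is a three-dimensional body of revolution; for these bodies it happens for no $e$. The latter result comes from a rigidity theorem, valid in all dimensions, in which isoparametric hypersurfaces appear.
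\end{abstract}

\noindent\textbf{Keywords:} sweeping systems, end point constraints, controllability, constant width, isoparametric hypersurfaces.

\section{Introduction}

A sweeping process describes a point that is kept inside a moving set by a reaction normal to the boundary. The model is due to Moreau \cite{Moreau}. Its controlled version,
\[
\dot x(t)\in f(t,x(t),u(t))-N_{C(t)}(x(t)),\qquad u(t)\in U,
\]
now has an extensive theory of necessary conditions; see, for example, \cite{PFS19}, \cite{ZNS}, \cite{PFS22}, \cite{PFS23}, \cite{CZ} and \cite{BRB}.

Less is known about which end point constraints can be met at all. The minimum time function is studied under a Petrov type condition in \cite{CP}. Controllability of some planar variational inequalities is treated in \cite{Brogliato}, and approximate steering of a whole set in \cite{BMN}. In \cite{BZ} a driftless system is assumed to be controllable, and the question is how much of this survives when hysteresis is added. We consider the opposite situation. Our system is not controllable in the absence of the set, and all the missing directions must come from the boundary.

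The starting point is the first example in the paper of de Pinho, Ferreira and Smirnov \cite[Section 5]{PFS22}. There a point is pushed horizontally inside a disc of varying radius. The authors note that its vertical coordinate decreases only during contact with the circle and never reaches zero. Thus no end point is attainable from all initial states. Is this obstruction typical, or is it a peculiarity of the disc? To find out, we replace the disc by a convex body $K\subset\R^n$ and the horizontal direction by a unit vector $e$:
\begin{equation}\label{sys}
\dot x(t)\in u(t)e-N_{C(t)}(x(t)),\qquad C(t)=\rho(t)K,\qquad u(t)\in[u_-,u_+].
\end{equation}
Throughout, $u_-<0<u_+$, the origin is interior to $K$, the boundary of $K$ is analytic with positive curvature, and $\rho>0$ is analytic and periodic. We speak of a \emph{fixed wall} if $\rho\equiv1$ and of a \emph{pulsating wall} if $\rho$ is not constant. The function $\rho$ is given; it is not a control.

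We call $e$ a \emph{steering} direction if every point of some nonempty open set can be reached exactly, at a common time, from every initial state. Our results are the following.

\begin{itemize}
\item For a pulsating wall, $e$ is steering if and only if no proper linear subspace containing $e$ meets $\partial K$ orthogonally (Theorem \ref{thm:puls}). For ellipsoids this is Kalman's rank condition.

\item For a fixed wall, the criterion is $d(e)=n$, where $d(e)$ is the dimension of the set reachable from the boundary point with outer normal $e$ (Theorem \ref{thm:fixed}). We prove that, for $n\ge3$, one has $d(e)\le2$ for all $e$ exactly when $K$ has constant width or is an isoparametric body (Theorem \ref{thm:main}).

\item For either wall, almost every direction is steering or none is. In dimensions two and three the bodies with no steering direction are exactly these:
\begin{center}
\begin{tabular}{c|l|l}
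 & fixed wall & pulsating wall\\ \hline
$n=2$ & constant width & discs centred at $0$\\
$n=3$ & constant width, or of revolution & of revolution about an axis through $0$
\end{tabular}
\end{center}
\end{itemize}

So, among our pulsating plane sets, the centred disc used in \cite{PFS22} is the only shape for which the obstruction occurs in every direction. We also relate the obstruction to the degeneracy of the Maximum Principle (Proposition \ref{prop:abn}), and we show that the list for fixed walls in $\R^3$ is false for $C^\infty$ boundaries. For fixed walls with $n\ge4$ we do not obtain a list of all bodies without a steering direction.

From geometric control theory we use the theorems of Nagano \cite{Nagano} and Krener \cite{Krener}. Two steps in Section \ref{sec:class} are versions of known facts: the theorem of Wang \cite{Wang} that transnormal functions on spheres have isoparametric level sets, and the fact that a compact isoparametric submanifold lies on a sphere \cite{Terng}. We prove the versions we need. The main new step for fixed walls is Proposition \ref{prop:flat}. A single direction may be obstructed by a curved invariant surface, but if all directions have such surfaces, then the surfaces are planes.

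\section{Preliminaries}

This section fixes the assumptions and the notation, and reduces the steering problem to a single initial state.

\medskip
\noindent{\bf Assumptions on the data}
\begin{itemize}
\item[A1:] $K\subset\R^n$, $n\ge2$, is compact and convex, $0\in\Int K$, and $M=\partial K$ is a real analytic hypersurface with positive principal curvatures.
\item[A2:] $\rho:\R\to(0,\infty)$ is real analytic and has period $\omega>0$.
\item[A3:] $U=[u_-,u_+]$, with $u_-<0<u_+$.
\end{itemize}
These are in force everywhere except in Example \ref{ex:smooth}. For a fixed wall the position of the origin is immaterial.

\medskip
\noindent{\bf Notation}

The unit sphere of $\R^n$ is $\Sp$ and the closed unit ball is $B_n$. The gauge of $K$ is $g$, so that $C(t)=\{x:g(x)\le\rho(t)\}$. On $\R^n\setminus\{0\}$ the field $\nabla g$ is analytic and positively homogeneous of degree zero.

The outer unit normal $\nu:M\to\Sp$ is an analytic diffeomorphism. We denote its inverse by $a$ and the shape operator by $S=d\nu$. The support function and the width of $K$ are $h(z)=\la a(z),z\ra$ and $w(z)=h(z)+h(-z)$, for $z\in\Sp$. Their gradients on $\Sp$ are
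\begin{equation}\label{grad}
\nabla h(z)=a(z)-h(z)z,\qquad \nabla w(z)=a(z)-a(-z)-w(z)z .
\end{equation}

\begin{definition}
A direction $e\in\Sp$ is \emph{steering} if there are $T>0$ and a nonempty open set $W\subset\R^n$ such that, for all $x_0\in C(0)$ and $x_T\in W$, some solution of \eqref{sys} satisfies $x(0)=x_0$ and $x(T)=x_T$. It is \emph{blocked} if there are two initial states from which no common point can be reached, even at different times.
\end{definition}

These properties exclude each other. We shall see that one of them always holds.

\begin{definition}
An affine subspace $L=x_0+V$, with $V$ linear and $\dim V\ge1$, is an \emph{orthogonal flat} if it meets $\Int K$ and $\nu(x)\in V$ for all $x\in M\cap L$.
\end{definition}

\begin{lemma}\label{lem:flat}
{\rm(a)} The flat $L=x_0+V$ is orthogonal if and only if $a(V\cap\Sp)\subset L$.

{\rm(b)} If $\dim V\ge2$ and $\nu\in V$ on a nonempty relatively open subset of $M\cap L$, then $L$ is orthogonal.
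\end{lemma}

\begin{proof}
(a) If $L$ is orthogonal, the restriction of $\nu$ to $M\cap L$ is the Gauss map of $K\cap L$ in $L$, which is onto $V\cap\Sp$. Conversely, suppose $a(V\cap\Sp)\subset L$. Then $L$ contains a chord $[a(z),a(-z)]$ and so meets $\Int K$. Each $x\in M\cap L$ maximizes $\la z,\cdot\ra$ on $K\cap L$ for some $z\in V\cap\Sp$. Since $a(z)\in L$ is the only maximizer on $K$, we have $x=a(z)$ and $\nu(x)=z$.

(b) The flat contains a normal line of $M$, so it meets $\Int K$. Hence $M\cap L$ is a connected analytic manifold, and the identity theorem applies to the component of $\nu$ in $V^\perp$.
\end{proof}

We use the following two facts about analytic vector fields $X_1,X_2$ on an analytic manifold; see \cite{Nagano}, \cite{Krener} and \cite[Chapters 5 and 8]{AS}. Here $\Lie_q(X_1,X_2)$ is the space of values at $q$ of the Lie algebra that they generate.
\begin{itemize}
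\item[(N)] The orbits of $\{X_1,X_2\}$, called \emph{leaves}, are connected immersed analytic submanifolds, with tangent space $\Lie_q(X_1,X_2)$ at each point $q$. For bounded measurable $\alpha_1,\alpha_2$, the flow of $\dot q=\alpha_1(t)X_1+\alpha_2(t)X_2$ preserves each leaf.
\item[(K)] If $\dim\Lie_q(X_1,X_2)=r\ge1$, there are $i_1,\dots,i_r\in\{1,2\}$ such that the map
\begin{equation}\label{krener}
(s_1,\dots,s_r)\mapsto \exp(s_rX_{i_r})\circ\dots\circ\exp(s_1X_{i_1})(q)
\end{equation}
has rank $r$ at some point with positive coordinates. The indices and the point can be chosen with these coordinates as small as desired.
\end{itemize}

Subtracting $e\int_0^tu$ from the state turns \eqref{sys} into a sweeping process by a Lipschitz moving convex set. Thus, by \cite{Moreau}, each control and initial state determine a unique Lipschitz solution. It satisfies $\dot x=ue-\xi\nabla g(x)$, where $\xi\ge0$ is bounded and vanishes when $g(x)<\rho$. At almost every contact time $\frac{d}{dt}(g(x)-\rho)=0$, so that $\xi(t)=\xi_{u(t)}(t,x(t))$, where
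\begin{equation}\label{xi}
\xi_u(t,x)=\frac{u\la e,\nabla g(x)\ra-\dot\rho(t)}{|\nabla g(x)|^2}.
\end{equation}
By monotonicity of the normal cone, any two processes satisfy
\begin{equation}\label{nonexp}
|x_1(t)-x_2(t)|\le|x_1(0)-x_2(0)|+\int_0^t|u_1-u_2|\,ds .
\end{equation}

Brouwer's theorem gives an $\omega$-periodic solution $\bar x$ for the control $u\equiv u_+$. For a fixed wall we take $\bar x\equiv a(e)$. Integrating $\la e,\dot{\bar x}\ra$ over a period, we find that its multiplier $\bar\xi$ satisfies
\begin{equation}\label{mean}
\int_0^\omega\bar\xi\,\la e,\nabla g(\bar x)\ra\,dt=\omega u_+>0 .
\end{equation}

\begin{lemma}\label{lem:reduce}
Let $T_1>0$ and let $W_1\subset\R^n$ be nonempty and open. Suppose that each $z\in W_1$ is reached from $\bar x(0)$ at time $T_1$ by a control $u_z$, and that $z\mapsto u_z$ is continuous into $L^1$. Then $e$ is steering.
\end{lemma}

\begin{proof}
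By A1 there is $c>0$ such that $\la\nabla g(x),x'-x\ra\le-c|x'-x|^2$ whenever $x\in\partial C(t)$ and $x'\in C(t)$. Hence any solution with control $u_+$ satisfies
\[
\tfrac{d}{dt}|x-\bar x|^2\le-2c\,\bar\xi\,|x-\bar x|^2 .
\]
Take a ball $z_*+2\epsilon B_n\subset W_1$. By \eqref{mean}, there is an integer $j$ such that $|x(j\omega)-\bar x(0)|\le\epsilon$ for every initial state.

Fix an initial state, apply $u_+$ up to time $j\omega$, and then apply $u_z(\cdot-j\omega)$. Let $E(z)$ be the state at $T=j\omega+T_1$. By \eqref{nonexp}, $E$ is continuous and $|E(z)-z|\le\epsilon$. If $|x_T-z_*|<\epsilon$, the map $z\mapsto x_T+z-E(z)$ sends $z_*+2\epsilon B_n$ into itself. At a fixed point, $E(z)=x_T$.
\end{proof}

\section{Pulsating Walls}

Throughout this section $\rho$ is not constant. A linear subspace $V\neq\{0\}$ is an orthogonal flat exactly when $\nabla g(V\setminus\{0\})\subset V$. This property passes to intersections, so there is a smallest orthogonal subspace containing $e$. We denote it by $V(e)$.

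For $x\ne0$, set $\mathcal L(x)=\Lie_x(e,\nabla g)$, where $e$ is regarded as a constant field on $\R^n\setminus\{0\}$. All brackets are positively homogeneous, so $\mathcal L(sx)=\mathcal L(x)$ for $s>0$. By (N), $\mathcal L$ is also constant along any segment that is parallel to $e$ and avoids the origin.

\begin{lemma}\label{lem:rank}
Suppose $V(e)=\R^n$. Then, after replacing $e$ by $-e$ if necessary, $\mathcal L(x)=\R^n$ for all $x\notin(-\infty,0]e$.
\end{lemma}

\begin{proof}
The line $\R e$ is not orthogonal, so we can choose the sign of $e$ in such a way that $\nabla g(e)\notin\R e$. Then $V=\mathcal L(e)$ contains $e$ and has dimension at least two.

Let $0\ne y\in V\cap e^\perp$ and $s\in\R$. Take a curve $q(\epsilon)=e+\epsilon y+O(\epsilon^2)$ in the leaf through $e$. For small $\epsilon>0$ the line $q(\epsilon)+\R e$ avoids the origin. Therefore
\[
\nabla g\bigl(y+se+O(\epsilon)\bigr)=\nabla g\bigl(q(\epsilon)-e+\epsilon se\bigr)\in\mathcal L(q(\epsilon)).
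\]
The spaces on the right are tangent spaces of the leaf and converge to $V$. Hence $\nabla g(y+se)\in V$. By continuity $\nabla g(V\setminus\{0\})\subset V$, and so $V=\R^n$.

It follows that $\mathcal L=\R^n$ near $e$. If $x\notin(-\infty,0]e$, the ray $x+[0,\infty)e$ avoids the origin. Thus $\mathcal L(x)=\mathcal L(x+se)=\mathcal L(e+x/s)=\R^n$ for large $s$.
\end{proof}

\begin{theorem}\label{thm:puls}
Assume A1--A3 and let $\rho$ be nonconstant. If $V(e)=\R^n$, then $e$ is steering. Otherwise $e$ is blocked.
\end{theorem}

\begin{proof}
Suppose $V(e)\ne\R^n$, and let $\Pi$ be the orthogonal projection onto $V(e)^\perp$. Since $\Pi\nabla g$ vanishes on $V(e)\setminus\{0\}$, we have $|\Pi\nabla g(x)|\le(\mathrm{const})|\Pi x|$ on the compact set $\{\min\rho\le g\le\max\rho\}$. Thus $|\Pi\dot x|\le(\mathrm{const})|\Pi x|$ along every solution. By Gronwall's inequality a solution lies in $V(e)$ either always or never, and $e$ is blocked.

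Now suppose $V(e)=\R^n$. Replacing $(e,U)$ by $(-e,-U)$ does not change the system, so we may assume that $e$ has the sign given by Lemma \ref{lem:rank}. We verify the hypothesis of Lemma \ref{lem:reduce}.

\emph{Step 1: reaching an open part of the wall.} By \eqref{mean}, there is $t_0>0$ such that
\[
\bar x(t_0)\in\partial C(t_0),\quad \xi_{u_+}(t_0,\bar x(t_0))>0,\quad \la e,\nabla g(\bar x(t_0))\ra>0,\quad\dot\rho(t_0)\ne0 .
\]
As $\la x,\nabla g(x)\ra=g(x)>0$, the point $\bar x(t_0)$ is not in $(-\infty,0]e$.

The fields $Y_u=(1,\,ue-\xi_u\nabla g)$ are tangent to the $n$-dimensional analytic manifold $\mathcal M=\{(t,x):g(x)=\rho(t)\}$. Where $\xi_u\ge0$, their integral curves solve \eqref{sys}. Choose $u_1\ne u_2$ in $U$ so close to $u_+$ that $\xi_{u_1}$ and $\xi_{u_2}$ are positive near $q_0=(t_0,\bar x(t_0))$.

Since $\dot\rho(t_0)\ne0$, the projection $(t,x)\mapsto x$ is a chart of $\mathcal M$ near $q_0$. In this chart $Y_{u_1}$ and $Y_{u_2}$ are combinations of $e$ and $\nabla g$, and the matrix of coefficients has determinant
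\[
u_2\xi_{u_1}-u_1\xi_{u_2}=(u_1-u_2)\,\dot\rho/|\nabla g|^2\ne0 .
\]
Hence $\dim\Lie_{q_0}(Y_{u_1},Y_{u_2})=\dim\mathcal L(\bar x(t_0))=n$. By (K), a map \eqref{krener} built from these fields is a local diffeomorphism into $\mathcal M$ at some small positive $s^*$. Its time component is $t_0+\sum s_j$. Restrict it to the hyperplane $\sum s_j=\sum s_j^*$, and set $t_1=t_0+\sum s_j^*$. We then reach a nonempty open subset of $\partial C(t_1)$, by controls that depend continuously in $L^1$ on the end point.

\emph{Step 2: leaving the wall.} Let $t_2=\inf\{t\ge t_1:\dot\rho(t)>0\}$, and apply $u=0$ on $[t_1,t_2)$. There $\xi_0\ge0$, so boundary points follow the flow of $Y_0$. This flow maps $\partial C(t_1)$ diffeomorphically onto $\partial C(t_2)$. We thus reach a nonempty open set $\Gamma\subset\partial C(t_2)$.

By analyticity, $\rho$ increases on some interval $[t_2,t_2+\delta]$. Since the Gauss map is open, $e$ is transversal to $\Gamma$ at some point $x_*$. Choose a small $u_*\in\Int U$ with $x_*+\delta u_*e\in\Int C(t_2)$. For $(x,u)\in\Gamma\times U$ near $(x_*,u_*)$, the constant control $u$ moves $x$ to $x+\delta ue$ at time $t_2+\delta$, with no reaction from the wall. The map $(x,u)\mapsto x+\delta ue$ is a local diffeomorphism into $\R^n$, so Lemma \ref{lem:reduce} applies.
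\end{proof}

\section{Fixed Walls}

We now take $\rho\equiv1$. In this case \eqref{sys} amounts to switching between two gradient flows.

Let $\pi$ be the orthogonal projection onto $e^\perp$ and let $D=\pi(\Int K)$. Over $D$ the body is
\[
\{y+se:\ y\in D,\ G(y)\le s\le-F(y)\},
\]
where $F$ and $G$ are analytic, with positive definite Hessians. The vectors $\nabla F+e$ and $\nabla G-e$ are outer normals to the upper and the lower graph. The only critical points of $F$ and $G$ are $y_+=\pi a(e)$ and $y_-=\pi a(-e)$, respectively. As long as $y=\pi x$ lies in $D$, we have
\begin{equation}\label{red}
\dot y=-\alpha(t)\nabla F(y)-\beta(t)\nabla G(y),
\end{equation}
where $\alpha,\beta\ge0$ are bounded and vanish off the upper and the lower graph, respectively.

A solution that starts over $D$ stays over $D$. Indeed, the length $-(F+G)$ of the chord over $y$ tends to zero as $y\to\partial D$. If a chord is short enough, the normals at its ends have positive inner product, which means $\la\nabla F,\nabla G\ra>1$. By \eqref{red}, such a chord cannot become shorter.

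Let $O\subset D$ be the leaf of $\{\nabla F,\nabla G\}$ through $y_+$, and define
\[
d(e)=1+\dim O=1+\dim\Lie_{y_+}(\nabla F,\nabla G).
\]

\begin{theorem}\label{thm:fixed}
Assume A1, A3 and $\rho\equiv1$. The set reachable from $a(e)$ lies in the $d(e)$-dimensional immersed manifold $O+\R e$ and contains a nonempty open subset of it. If $d(e)=n$, then $e$ is steering. Otherwise $e$ is blocked.
\end{theorem}

\begin{proof}
By \eqref{red} and (N), the projection of a solution starting over $D$ stays in one leaf. This gives the inclusion. If $d(e)<n$, then $O$ has measure zero in $D$. The state $a(e)$ and any state over $D\setminus O$ then have no common reachable point.

Apply (K) at $y_+$ to $X_1=-\nabla F$ and $X_2=-\nabla G$, with $r=d(e)-1$; skip this if $r=0$. A constant control $u>0$ moves the state along its chord to the upper graph, where it slides with
\[
\dot y=-u\,\nabla F/(1+|\nabla F|^2).
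\]
A negative control does the same for $G$. So we can follow the successive arcs in \eqref{krener}, with switching times that depend continuously on $s_1,\dots,s_r$. After the last arc we move a variable distance along the chord into $\Int K$, and then wait with $u=0$ until a common time $T_1$.

This family has $r+1$ parameters and is continuous in $L^1$. Near the point given by (K), its end points form a chart of $O+\R e$. If $d(e)=n$, Lemma \ref{lem:reduce} applies.
\end{proof}

There are simple bounds for $d(e)$. If $e$ is parallel to an orthogonal flat $L$, then $y_+\in\pi L$ by Lemma \ref{lem:flat}, and both gradients are tangent to $D\cap\pi L$. Hence
\begin{equation}\label{upper}
O\subset\pi L,\qquad d(e)\le\dim L .
\end{equation}

For a lower bound, let $x'=x-\ell(x)\nu(x)$ be the second point at which the normal line at $x\in M$ meets $M$. Define $v(x)\in T_xM$ by requiring $v(x)-\nu(x)$ to be normal to $M$ at $x'$. The intersection at $x'$ is transversal, so $\ell>0$ and $v$ are analytic on $M$. For $x=a(e)$ we have
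\[
\nabla F(y_+)=0,\qquad\nabla^2F(y_+)=S(x),\qquad\nabla G(y_+)=v(x).
\]
At $y_+$, taking the bracket with $\nabla F$ therefore amounts, up to sign, to applying $S$. So $T_{y_+}O$ contains $v$ and is invariant under $S$, and
\begin{equation}\label{lower}
d(e)\ge1+\rank\,[\,v,\ Sv,\ \dots,\ S^{n-2}v\,]\quad\text{at }x=a(e).
\end{equation}
Moreover, since $\nabla w(e)=y_+-y_-$ by \eqref{grad},
\begin{equation}\label{one}
d(e)=1\iff v(a(e))=0\iff y_+=y_-\iff\nabla w(e)=0 .
\end{equation}

The last two results of this section concern both kinds of wall.

\begin{proposition}\label{prop:alt}
For a fixed or a pulsating wall, the set of blocked directions is either all of $\Sp$ or a closed set of measure zero.
\end{proposition}

\begin{proof}
For a fixed wall, use a local analytic orthonormal frame of $e^\perp$. Then $F$, $G$ and $y_+$ depend analytically on $e$, and $e$ is blocked exactly when all determinants of $n-1$ iterated brackets vanish at $y_+$. For a pulsating wall we have $\mathcal L(\pm e)\subset V(e)$. So, by Lemma \ref{lem:rank}, $e$ is blocked exactly when $\mathcal L(e)$ and $\mathcal L(-e)$ are both proper.

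In both cases the blocked set is locally the common zero set of a family of analytic functions. Since $\Sp$ is connected, the identity theorem gives the claim.
\end{proof}

Consider a problem for \eqref{sys} with both end points fixed. Let $\psi$ be a smooth defining function of $C(t)$ near the wall, and write $\dot x=ue-\xi\nabla_x\psi$. With zero cost multiplier, the conditions of the Maximum Principle \cite[Theorem 4.1]{PFS23}, which strengthen those of \cite{PFS22}, take the following form. There are $p\in BV$ with $p(T)\ne0$ and a finite signed measure $\eta$, carried by the contact times, such that
\begin{equation}\label{mp}
\begin{gathered}
dp=\xi\nabla_x^2\psi\,p\,dt+\nabla_x\psi\,d\eta,\qquad\la\nabla_x\psi,p\ra\,d\eta\ge0,\\
\xi\la\nabla_x\psi,p\ra=0\quad\text{and}\quad u\la p,e\ra=\max_{u'\in U}u'\la p,e\ra\quad\text{a.e.}
\end{gathered}
\end{equation}
We call a process \emph{abnormal} if such $p$ and $\eta$ exist. This does not depend on $\psi$. If $\psi$ is replaced by $\theta\psi$ with $\theta>0$, we keep $p$ and define the new measure $\tilde\eta$ by $d\eta=\theta\,d\tilde\eta+\theta^{-1}\xi\la\nabla_x\theta,p\ra\,dt$.

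\begin{proposition}\label{prop:abn}
For a fixed wall, $e$ is blocked if and only if every process starting at $a(e)$ is abnormal. For a pulsating wall, if $e$ is blocked, then every process starting in $V(e)$ is abnormal.
\end{proposition}

\begin{proof}
For a fixed wall, take $\psi=s+F(y)$ near the upper graph and $\psi=G(y)-s$ near the lower one. If $\eta=0$ and $p\in e^\perp$, the equation in \eqref{mp} becomes
\begin{equation}\label{adj}
\dot p=(\alpha\nabla^2F+\beta\nabla^2G)\,p,
\end{equation}
which is the adjoint of the linearization of \eqref{red}.

If $d(e)<n$, solve \eqref{adj} with a nonzero $p(0)\in e^\perp$ normal to $O$. By (N), $p(t)$ stays normal to $O$. Hence it is orthogonal to $e$, $\nabla F$ and $\nabla G$, and \eqref{mp} holds.

If $d(e)=n$, take the process from the proof of Theorem \ref{thm:fixed} at the point given by (K), using only the control values $u_\pm/2$ and $0$. Suppose that \eqref{mp} holds. Then $\la p,e\ra=0$ a.e. Since $d\la p,e\ra=\pm d\eta$ and $x(T)\in\Int K$, the measure $\eta$ vanishes on $(0,T]$, and $p\in e^\perp$ solves \eqref{adj} there. On the $j$-th sliding arc $\xi>0$, so $p$ is orthogonal to $X_{i_j}$. Consequently $p(T)$ is orthogonal to all partial derivatives of \eqref{krener}. These span $e^\perp$, so $p(T)=0$, a contradiction.

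For a pulsating wall, take $\psi=g-\rho$. A process starting in $V(e)$ stays there. At nonzero points of $V(e)$ the symmetric matrix $\nabla^2g$ preserves $V(e)$, and hence $V(e)^\perp$. It suffices to take $\eta=0$ and $0\ne p(0)\in V(e)^\perp$.
\end{proof}

\section{Classification of the Exceptional Bodies}\label{sec:class}

We now let $n\ge3$ and determine the bodies for which $d(e)\le2$, or $\dim V(e)\le2$, for every $e$. The conclusions are collected in Theorem \ref{thm:main}. We begin by showing that the invariant surfaces of a fixed wall must be planes.

\begin{proposition}\label{prop:flat}
Suppose that $d(e)\le2$ for all $e\in\Sp$. Then $x+\spn\{\nu(x),v(x)\}$ is an orthogonal plane for every $x$ in $\Omega=\{x\in M:v(x)\ne0\}$.
\end{proposition}

\begin{proof}
By \eqref{lower}, the analytic field $\tau=v/|v|$ on $\Omega$ is a principal direction: $S\tau=k\tau$, with $k>0$. Write $\nabla_X$ for the covariant derivative on $M$, and set $\kappa=\nabla_\tau\tau$. Our aim is to prove that $\kappa=0$.

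By the Codazzi equations, $\Theta(X,Y,Z)=\la(\nabla_XS)Y,Z\ra$ is symmetric in its three arguments. For any unit field $Y$ with $SY=\lambda Y$, differentiation gives
\begin{equation}\label{codazzi}
\Theta(X,Y,Z)=d\lambda(X)\la Y,Z\ra+\la(\lambda-S)\nabla_XY,Z\ra .
\end{equation}
Also, $dx'(X)=(I-\ell S)X-d\ell(X)\nu$ is orthogonal to $v-\nu$, so the gradient of $\ell$ on $\Omega$ is
\begin{equation}\label{gradl}
\nabla\ell=(\ell k-1)\,v .
\end{equation}

\emph{Step 1: we show that}
\begin{equation}\label{res}
S\kappa=(k+1/\ell)\,\kappa .
\end{equation}
Fix $x\in\Omega$ and take $e=\nu(x)$. The leaf $O$ is a curve tangent to $\tau$ at $y_+$. In terms of arc length,
\[
y(s)=y_++s\tau+\tfrac12s^2c+O(s^3),\qquad c\perp\tau .
\]
Let a superscript $\perp$ denote projection onto $\{e,\tau\}^\perp$. Since $\nabla F(y_+)=0$, the third derivative of $F$ at $y_+$ equals $\Theta$. Hence
\[
\nabla F(y(s))=sk\tau+\tfrac12s^2\bigl(Sc+(\nabla_\tau S)\tau\bigr)+O(s^3).
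\]
This vector is parallel to $y'(s)=\tau+sc+O(s^2)$. Comparing terms of order $s^2$ and using \eqref{codazzi}, we obtain
\begin{equation}\label{I}
Sc+(k-S)\kappa=2kc .
\end{equation}
The vector $\nabla G(y(s))$ is also parallel to $y'(s)$, and it equals $|v|\tau$ at $s=0$. Therefore $(\nabla^2G(y_+)\tau)^\perp=|v|c$.

Now keep $e$ and $G$ fixed, and let $x(t)$ be the integral curve of $\tau$ with $x(0)=x$. Let $q(t)$ be the projection on $e^\perp$ of the far end of the normal chord at $x(t)$. Then $q(0)=y_+$ and $\dot q(0)=(1-\ell k)\tau$. By the definition of $v$,
\[
v(x(t))-\nu(x(t))=\theta(t)\bigl(\nabla G(q(t))-e\bigr),\qquad\theta(0)=1 .
\]
Differentiating at $t=0$ and projecting, we find $|v|\kappa=(1-\ell k)(\nabla^2G(y_+)\tau)^\perp$. That is,
\[
\kappa=(1-\ell k)\,c .
\]
Substitution in \eqref{I} gives $k\bigl(c+\ell(k-S)c\bigr)=0$. So $Sc=(k+1/\ell)c$, and \eqref{res} follows.

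\emph{Step 2: reduction to dimension three.} Suppose that $\kappa\ne0$ on some nonempty open set, which we shrink as needed. Put $\sigma=\kappa/|\kappa|$ and $\tilde k=k+1/\ell$, so that $S\sigma=\tilde k\sigma$. For $Z\perp\tau$ we have $d\ell(Z)=0$ by \eqref{gradl}. With \eqref{codazzi} and \eqref{res}, this gives
\begin{equation}\label{dk}
d\tilde k(Z)=dk(Z)=\Theta(Z,\tau,\tau)=\Theta(\tau,\tau,Z)=-\la\kappa,Z\ra/\ell .
\end{equation}

We may assume that the eigenvalue $\tilde k$ has constant multiplicity. It is then simple. Otherwise there would be a local unit field $\sigma_1\perp\sigma$ with $S\sigma_1=\tilde k\sigma_1$, and
\[
d\tilde k(\sigma)=\Theta(\sigma,\sigma_1,\sigma_1)=\Theta(\sigma_1,\sigma_1,\sigma)=\la\nabla_{\sigma_1}\sigma_1,(\tilde k-S)\sigma\ra=0,
\]
contrary to \eqref{dk}.

The derivative of $\ell k$ along $\sigma$ is $-|\kappa|\neq0$, so we may also assume $\ell k\ne1$. By \eqref{gradl}, $\tau$ is then a unit normal to the level sets of $\ell$. Hence the operator $BX=\nabla_X\tau$ on $\tau^\perp\subset TM$ is symmetric. By \eqref{codazzi}, $(k-S)B$ is symmetric too. Thus $B$ commutes with $S$ on $\tau^\perp$, and $B\sigma$ is parallel to $\sigma$.

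Let $\mathcal E=\spn\{\tau,\sigma\}$. We have seen that $\nabla_\tau\tau$ and $\nabla_\sigma\tau$ lie in $\mathcal E$. For a tangent vector $Z\perp\mathcal E$,
\begin{align*}
\la(\tilde k-S)\nabla_\tau\sigma,Z\ra&=\Theta(\sigma,\tau,Z)=\la(k-S)B\sigma,Z\ra=0,\\
\la(\tilde k-S)\nabla_\sigma\sigma,Z\ra&=\Theta(Z,\sigma,\sigma)=d\tilde k(Z)=0 .
\end{align*}
Since $\tilde k-S$ maps $\mathcal E^\perp\subset TM$ onto itself, $\nabla_\tau\sigma$ and $\nabla_\sigma\sigma$ lie in $\mathcal E$ as well. In particular, $\mathcal E$ is integrable.

Let $\Lambda$ be a connected integral surface of $\mathcal E$. The Euclidean derivatives of $\tau,\sigma,\nu$ along $\Lambda$ lie in $\spn\{\tau,\sigma,\nu\}$, so this space is constant on $\Lambda$. Hence $\Lambda$ lies in a three-dimensional flat $L$ parallel to it, and $\Lambda$ is open in the surface $M\cap L$. By Lemma \ref{lem:flat}(b), $L$ is orthogonal.

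\emph{Step 3: conclusion.} Let $S_L$ be the shape operator of the closed convex surface $M\cap L$ in $L$. On $\Lambda$ its eigenvalues are $k$ and $\tilde k$, so
\[
\ell^2\bigl((\tr S_L)^2-4\det S_L\bigr)=1
\]
there. By analyticity this holds on all of $M\cap L$. That surface therefore has no umbilic point. This is impossible, because the two-sphere carries no continuous line field.

We conclude that $\kappa=0$ on $\Omega$. Along an integral curve of $\tau$ we then have $\dot\tau=-k\nu$ and $\dot\nu=k\tau$. So $\spn\{\tau,\nu\}$ is constant and the curve lies in a plane parallel to it. This plane is orthogonal by Lemma \ref{lem:flat}(b).
\end{proof}

It remains to identify the bodies that have so many orthogonal planes. If $\Sigma$ is a compact connected hypersurface of $\Sp$ with unit normal field $m$, we write
\[
\gamma_z(t)=z\cos t+m(z)\sin t,\qquad V_z=\spn\{z,m(z)\},\qquad z\in\Sigma .
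\]
The differential $dm$ is a symmetric operator on $T_z\Sigma=V_z^\perp$. Recall that $\Sigma$ is \emph{isoparametric} if the eigenvalues of $dm$ are constant.

\begin{definition}
The body $K$ is \emph{isoparametric with centre $o$} if, for some isoparametric $\Sigma$, the value of the support function of $K-o$ at $\gamma_z(t)$ depends only on $t$.
\end{definition}

For $n=3$, $\Sigma$ is a circle, and these are the bodies of revolution about an axis through $o$. In higher dimensions there are many more. If $\Phi$ is the Cartan--M\"unzner polynomial \cite{Munzner} of any isoparametric $\Sigma$, then $1+\epsilon\Phi$ is the support function of such a body for small $\epsilon$.

The next lemma is the version of Wang's theorem \cite{Wang} that we need.

\begin{lemma}\label{lem:wang}
Let $f$ be a nonconstant analytic function on $\Sp$. Suppose that each regular point of $f$ lies on a great circle to which $\nabla f$ is everywhere tangent. Then any connected component $\Sigma$ of a regular level set is isoparametric, and $f(\gamma_z(t))$ depends only on $t$.
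\end{lemma}

\begin{proof}
Take $m=\nabla f/|\nabla f|$. Its integral curves are geodesics. So, for $Z\perp m$, the derivative of $|\nabla f|$ along $Z$ is $\nabla^2f(m,Z)=|\nabla f|\la\nabla_mm,Z\ra=0$. Thus $|\nabla f|=b(f)$ near $\Sigma$, with $b$ smooth. For small $t$, all the functions $t\mapsto f(\gamma_z(t))$ solve $\varphi'=b(\varphi)$ with the same initial value. By analyticity they coincide on $\R$ with one nonconstant function $\varphi$. The hypothesis now gives
\[
\nabla f(\gamma_z(t))=\varphi'(t)\,\gamma_z'(t)\qquad\text{for all }z\in\Sigma,\ t\in\R .
\]
Let $dm(Z)=\lambda Z$ with $Z\neq0$, and define $t_\lambda\in(0,\pi)$ by $\cos t_\lambda+\lambda\sin t_\lambda=0$. The derivative of $z\mapsto\gamma_z(t_\lambda)$ along $Z$ vanishes. Differentiating the last identity along $Z$ therefore gives
\[
0=\varphi'(t_\lambda)(-\sin t_\lambda+\lambda\cos t_\lambda)Z=-\varphi'(t_\lambda)(1+\lambda^2)\sin t_\lambda\,Z .
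\]
Since $\varphi'$ has finitely many zeros in $[0,\pi]$, the eigenvalues of $dm$ take finitely many values. By continuity they are constant.
\end{proof}

The planes given by Proposition \ref{prop:flat} are affine, and we must show that they have a common point.

\begin{lemma}\label{lem:centre}
If $d(e)\le2$ for all $e$ and $w$ is not constant, then $K$ is isoparametric.
\end{lemma}

\begin{proof}
Let $z$ be a regular point of $w$. By \eqref{one} and Proposition \ref{prop:flat}, there is an orthogonal plane $a(z)+V$ with $z\in V$. By Lemma \ref{lem:flat}(a) and \eqref{grad}, $\nabla w$ is tangent to the circle $V\cap\Sp$. So Lemma \ref{lem:wang} applies to $w$ and gives an isoparametric $\Sigma$. For $z\in\Sigma$ we have $V=V_z$, and we can write
\begin{equation}\label{par}
a(\gamma_z(t))=a(z)+b_1(z,t)\,z+b_2(z,t)\,m(z).
\end{equation}

Let $R=da=S^{-1}$, which is symmetric and positive definite. By \eqref{par}, $\gamma_z'(t)$ is an eigenvector of $R(\gamma_z(t))$, so $R(\gamma_z(t))$ preserves $V_z^\perp$. Differentiate \eqref{par} along $Z\in V_z^\perp$. The component in $V_z$ shows that $b_1$ and $b_2$ depend only on $t$. The other component reads
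\[
R(\gamma_z(t))(\cos t+\sin t\,dm)Z=R(z)Z+b_1(t)Z+b_2(t)\,dm(Z).
\]
If $dm(Z)=\lambda Z$ and $t=t_\lambda$, the left side vanishes. Hence $R(z)$ acts on each eigenspace of $dm$ as multiplication by a constant independent of $z$.

Consider the compact connected submanifold $\Sigma^*=a(\Sigma)$. At $x=a(z)$ it has the orthonormal normal frame $\zeta_1=z$, $\zeta_2=m(z)$. The differentials $H_1=d\zeta_1=R^{-1}$ and $H_2=d\zeta_2=dm\,R^{-1}$ are symmetric operators on $T\Sigma^*$, and both are constant multiples of the identity on each eigenspace of $dm$. Therefore $\tr H_j$ and $\tr(H_iH_j)$ are constant. By orthogonal projection for the trace inner product, there are constants $c_1,c_2$ such that $E=I-c_1H_1-c_2H_2$ satisfies $\tr(EH_1)=\tr(EH_2)=0$.

The map $\Xi=x-c_1\zeta_1-c_2\zeta_2$ on $\Sigma^*$ has differential $E$. By the Gauss formula and the Codazzi equations, its Laplacian is
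\[
\Delta\Xi=\nabla\tr E-\tr(EH_1)\zeta_1-\tr(EH_2)\zeta_2=0 .
\]
So $\Xi$ is a constant $o$. By \eqref{par}, the support function of $K-o$ at $\gamma_z(t)$ is
\[
(c_1+b_1(t))\cos t+(c_2+b_2(t))\sin t,
\]
which depends only on $t$.
\end{proof}

We can now state the classification.

\begin{theorem}\label{thm:main}
Let $K$ satisfy A1.
\begin{itemize}
\item[(a)] $d(e)=1$ for all $e$ if and only if $K$ has constant width.
\item[(b)] For $n\ge3$, $d(e)\le2$ for all $e$ if and only if $K$ has constant width or is isoparametric.
\item[(c)] $\dim V(e)=1$ for all $e$ if and only if $K$ is a ball centred at $0$.
\item[(d)] For $n\ge3$, $\dim V(e)\le2$ for all $e$ if and only if $K$ is isoparametric with centre $0$.
\end{itemize}
\end{theorem}

\begin{proof}
Part (a) follows from \eqref{one}. By Lemma \ref{lem:flat}(a) and \eqref{grad}, $\dim V(e)=1$ exactly when $\nabla h(e)=\nabla h(-e)=0$. This gives (c).

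Necessity in (b) is Lemma \ref{lem:centre}. For necessity in (d), we may assume that $h$ is not constant. At a regular point $e$ of $h$, the space $V(e)$ is a plane, and $\nabla h$ is tangent to $V(e)\cap\Sp$. So Lemma \ref{lem:wang} applies to $h$.

Conversely, let $K$ be isoparametric, and translate its centre to $0$. For all but a discrete set of $t$, the differential of $z\mapsto\gamma_z(t)$ has range $V_z^\perp$, so $\nabla h(\gamma_z(t))\in V_z$. By continuity this holds for all $t$. Thus $V_z$ is orthogonal, by \eqref{grad} and Lemma \ref{lem:flat}(a). Every $e\in\Sp$ lies in some $V_z$: take for $z$ a point of $\Sigma$ nearest to $e$. This proves sufficiency in (d) and, with \eqref{upper} and (a), in (b).
\end{proof}

Combining this with Theorems \ref{thm:puls} and \ref{thm:fixed} and Proposition \ref{prop:alt}, we get the table in the Introduction.

\begin{corollary}\label{cor:low}
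Assume A1--A3 and let $n\in\{2,3\}$. Every direction is blocked in the following cases:
\begin{itemize}
\item[(a)] the wall is fixed and $K$ has constant width;
\item[(b)] the wall is fixed, $n=3$ and $K$ is a body of revolution;
\item[(c)] the wall pulsates, $n=2$ and $K$ is a disc centred at $0$;
\item[(d)] the wall pulsates, $n=3$ and $K$ is a body of revolution about an axis through $0$.
\end{itemize}
For every other fixed or pulsating wall, the steering directions form an open subset of $\Sp$ of full measure.
\end{corollary}

\section{Examples}

The first two examples apply the criteria. The last two show why the results for fixed walls need all directions and an analytic boundary.

\begin{example}
Let $K=\{x:\la Qx,x\ra\le1\}$, with $Q$ symmetric and positive definite. Since $\nabla g(x)$ is parallel to $Qx$,
\[
V(e)=\spn\{e,Qe,\dots,Q^{n-1}e\}.
\]
At $a(e)$, the vector $v$ is a nonzero multiple of $\pi Qe$, and $S$ is a positive multiple of the restriction of $\pi Q$ to $e^\perp$. Hence $\R e+T_{y_+}O$ is invariant under $Q$. With \eqref{upper}, this gives $d(e)=\dim V(e)$.

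For either wall, $e$ is therefore steering exactly when the pair $(Q,e)$ satisfies Kalman's rank condition. In particular, an ellipsoid of any dimension has a steering direction if and only if its axes have distinct lengths.
\end{example}

\begin{example}
Let $K\subset\R^2$ have support function $1+\frac1{10}\cos3\vartheta$ in the direction $(\cos\vartheta,\sin\vartheta)$. It satisfies A1 and has constant width $2$. With a fixed wall, every direction is blocked. Now let $\rho(t)=1+\epsilon\sin t$, with $0<\epsilon<1$. However small $\epsilon$ is, every direction becomes steering, except the six for which $\sin3\vartheta=0$.
\end{example}

\begin{example}
In cylindrical coordinates $(r,\vartheta,s)$ on $\R^3$, with $|\vartheta|<\pi$, let $K$ be given by
\[
(r-r_0)^2+(r_0\vartheta-s)^2+s^2\le1,
\]
and let $e$ point along the $s$-axis. As $r_0\to\infty$, the left side converges locally in $C^2$, after a translation, to a positive definite quadratic form. So a translate of $K$ satisfies A1 for large $r_0$.

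The radial derivative of the left side vanishes on $r=r_0$. Hence $\nabla F$ and $\nabla G$ are tangent to this circle. The points $y_\pm$ lie on it, at $r_0\vartheta=\pm1$. Thus $O$ is a circular arc, and $e$ is blocked for the fixed wall. By \eqref{upper}, no proper orthogonal flat is parallel to $e$. So the criterion of Theorem \ref{thm:puls} does not carry over to fixed walls, even if affine flats are allowed.
\end{example}

\begin{example}\label{ex:smooth}
Let $\chi\ge0$ be a $C^\infty$ function that vanishes on $(-\infty,0.9]$ and has $\chi(1)>0$. For small $\epsilon>0$,
\[
h(z)=1+\epsilon\chi(z_1)+\epsilon\chi(z_2)
\]
is the support function of a body in $\R^3$ with $C^\infty$ boundary of positive curvature. It is a ball with two small bumps in orthogonal directions. It has neither constant width nor an axis of revolution. Nevertheless, no direction is steering for the fixed wall.

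Indeed, the derivation of \eqref{red} does not use analyticity. If $|e_1|,|e_2|\le0.9$, then $a(\pm e)=\pm e$, and solutions starting at $a(e)$ stay on the chord $[-e,e]$. If $|e_i|>0.9$ for $i=1$ or $i=2$, then near $\pm e$ the boundary coincides with a surface of revolution about the $i$-th axis. The points of both graphs over $[y_+,y_-]$ are within $O(\epsilon)$ of $\pm e$, and they lie in a plane containing $e$ and that axis. So, on this segment, $-\nabla F$ and $-\nabla G$ are tangent to it and point towards $y_+$ and $y_-$, respectively. The segment is invariant under \eqref{red}. In both cases the set reachable from $a(e)$ lies in a plane.

Corollary \ref{cor:low} therefore fails if ``analytic'' is replaced by ``$C^\infty$'' in A1.
\end{example}

\end{document}
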